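\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}^1}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Sharp Density Gap for the Identification of Linear Time-Varying Systems with Rapidly Localized Probing Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear time-varying system with a uniformly discrete set of delay-Doppler shifts is known to be identifiable by a Gaussian probing signal up to Beurling density $1/2$. We determine which other signals reach this limit, among those that decay faster than every exponential in both time and frequency, when the shifts are not confined to a grid. None does, and each loses at least a factor of two. For every non-Gaussian signal in this class and every $\alpha>1/4$, we construct two distinct systems, with summable weights and supports of density below $\alpha$, whose responses coincide exactly. The constant $1/4$ is attained by a Gaussian times a polynomial of degree one. The proof starts from a complex common zero of two Zak transforms and turns the resulting unbounded relation among time-frequency shifts into a summable one.
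\end{abstract}

\section{Introduction}

How much of a linear time-varying (LTV) system can be learned from its response to one signal? The question goes back to Kailath \cite{Kailath} and Bello \cite{Bello}, and has sharp answers in terms of the area of the spreading support \cite{Kozek,Heckel}. Radar scenes and multipath channels are often modeled instead by a discrete set $\Lambda\subseteq\R^2$ of delay-Doppler shifts. The response to the probing signal $x$ is then
\begin{equation}\label{eq:model}
\cH x=\sum_{\lambda\in\Lambda}\mu_\lambda\,\rho(\lambda)x,\qquad
(\rho(\tau,\nu)x)(t)\triangleq e^{-\pi i\tau\nu}e^{2\pi i\nu t}x(t-\tau),
\end{equation}
where both $\Lambda$ and the complex weights $\mu_\lambda$ are unknown. Aubel and B\"olcskei \cite{AB} found the critical Beurling density for this problem to be $1/2$ when $\Lambda$ lies in a lattice. Vla\v{c}i\'c, Aubel, and B\"olcskei \cite{VAB} removed the lattice constraint.

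The two halves of this criterion differ in scope. Necessity holds for every probing signal in the Feichtinger algebra, whereas sufficiency is proved for the Gaussian only. This leaves open whether the Gaussian is just convenient for the proof, and what is lost by transmitting another pulse.

\textit{Contributions:} We consider off-grid shifts and probing signals that decay faster than every exponential in time and in frequency. Within this class, we show that the density up to which a signal identifies systems is either $1/2$, if the signal is a Gaussian, or at most $1/4$. Above $1/4$, a non-Gaussian signal fails to determine the system even in the absence of noise. The bound is sharp: $(1+bt)e^{-\pi t^2}$ has threshold exactly $1/4$ for every $b\neq0$, however small.

In the language of Gabor analysis, this is a quantitative converse to the interpolation theorem of Seip and Wallst\'en \cite{Seip,SW}. Their theorem says that the shifts of a Gaussian form a Riesz sequence over every uniformly discrete set of upper density below $1$. For every other window in our class, we obtain an $\ell^1$ dependence over uniformly discrete sets of density arbitrarily close to $1/2$.

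\textit{Relation to prior work:} The closest result is due to Belov and Mironov \cite{BM} and concerns frames. For every non-Gaussian window with a continuous Zak transform, they construct periodic sets of density $1+2/M^2$, with $M$ large, that do not generate a frame. Their class of windows is larger than ours. Their method produces surplus zeros of one short-time Fourier transform, and it does not address Riesz sequences or identification.

Obstructions based on parity appear in \cite{LN,UZ}. In particular, by \cite{LN} and Gabor duality, an odd window in the Feichtinger algebra does not generate a Riesz sequence over a rectangular lattice of density $1/2$. Our result needs no symmetry, and it covers windows that generate Riesz sequences over any given lattice of density below $1$, such as small perturbations of a Gaussian. Finite dependences among time-frequency shifts were recently constructed for special Schwartz windows \cite{HRT}. Our dependences are infinite, and they exist for every non-Gaussian window in the class. Sharpness follows from the multiple interpolation theorem of Brekke and Seip \cite{BS}. The use of exponentially growing Bloch solutions is borrowed from Floquet theory \cite{Kuchment}.

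\textit{Notation:} We write $\ip{\cdot}{\cdot}$ for the inner product on $L^2(\R)$, $\hat f$ for the Fourier transform, and $\PP$ for the Riemann sphere. The orthonormal Hermite functions are denoted by $\varphi_k$, with $\varphi(t)\triangleq\varphi_0(t)=2^{1/4}e^{-\pi t^2}$. A \emph{Gaussian} is any function $ce^{-at^2+bt}$ with $a,b,c\in\C$, $\operatorname{Re}a>0$, and $c\ne0$. With $[(\tau,\nu),(\tau',\nu')]\triangleq\nu\tau'-\tau\nu'$, we have
\begin{equation}\label{eq:weyl}
\rho(z)\rho(z')=e^{\pi i[z,z']}\rho(z+z')=e^{2\pi i[z,z']}\rho(z')\rho(z).
\end{equation}
A set is $s$-separated if its distinct points are at distance at least $s$, and uniformly discrete if this holds for some $s>0$. The upper Beurling density is
\[
D^+(\Lambda)\triangleq\limsup_{r\to\infty}\ \sup_{z\in\R^2}\frac{\#\big(\Lambda\cap(z+[0,r]^2)\big)}{r^2}.
\]

\section{Problem formulation}

For a uniformly discrete set $\Lambda$, let $\sH(\Lambda)$ be the space of operators \eqref{eq:model} with $\mu\in\ell^1(\Lambda)$, equipped with the norm $\|\cH\|_{\sH}\triangleq\|\mu\|_{\ell^2}$. Up to the sign of the Doppler shift and unimodular factors in the weights, these are the systems of \cite{AB}.

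\begin{defn}[Identification threshold]\label{def:threshold}
A signal $x$ \emph{identifies density $\alpha$} if the following holds. Whenever $\Lambda_1\cup\Lambda_2$ is uniformly discrete and $D^+(\Lambda_1),D^+(\Lambda_2)\le\alpha$, there are constants $0<C_1\le C_2<\infty$ such that
\begin{equation}\label{eq:ident}
C_1\|\cH-\cK\|_{\sH}\le\|\cH x-\cK x\|_{L^2}\le C_2\|\cH-\cK\|_{\sH}
\end{equation}
for all $\cH\in\sH(\Lambda_1)$ and $\cK\in\sH(\Lambda_2)$. The \emph{threshold} $\alpha(x)$ is the supremum of these densities, and is $0$ if there is none.
\end{defn}

Condition \eqref{eq:ident} says that $\{\rho(\lambda)x\}_{\lambda\in\Lambda_1\cup\Lambda_2}$ is a Riesz sequence. We let the constants depend on the supports, which makes an upper bound on $\alpha(x)$ stronger. Constants that are uniform over classes of supports are studied in \cite{VAB}.

\begin{defn}[Rapidly localized signals]
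The space $\cG$ consists of all $x\in L^2(\R)$ such that $|x(t)|+|\hat x(t)|=O(e^{-M|t|})$ for every $M>0$.
\end{defn}

This space is dense in the Feichtinger algebra. It contains the finite Hermite expansions, the finite sums of Gaussians, and $e^{-t^4}$. It also contains every compactly supported pulse passed through a Gaussian filter, and every bandlimited pulse multiplied by a Gaussian window.

\section{Main result}

\begin{thm}[Density gap]\label{thm:main}
Let $x\in\cG\setminus\{0\}$.
\begin{enumerate}
\item[a)] If $x$ is a Gaussian, then $\alpha(x)=1/2$.
\item[b)] If $x$ is not a Gaussian, then $\alpha(x)\le1/4$. More precisely, there is an $s>0$ with the following property. For every $\alpha>1/4$ there are disjoint sets $\Lambda_1,\Lambda_2$, with $s$-separated union and $D^+(\Lambda_1),D^+(\Lambda_2)<\alpha$, and operators $\cH\in\sH(\Lambda_1)$, $\cK\in\sH(\Lambda_2)$ such that
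\[
\cH\neq\cK\qquad\text{and}\qquad\cH x=\cK x.
\]
The weights of $\cH$ and $\cK$ decay exponentially in $|\lambda|$.
\item[c)] If $x(t)=(a+bt)e^{-\pi t^2}$ with $a,b\in\C$ and $b\ne0$, then $\alpha(x)=1/4$.
\end{enumerate}
\end{thm}

Statement a) is known, and the lower bound in c) follows from \cite{BS}. The new part is b).

A parameter count explains the number $1/4$. Each path carries four real parameters: two for the weight, one for the delay, and one for the Doppler shift. A pair of systems of density $\alpha$ thus has $8\alpha$ real parameters per unit area of the time-frequency plane, while a signal has two. One therefore expects coinciding responses when $\alpha>1/4$. The Gaussian shows that this expectation can be wrong. Theorem~\ref{thm:main} says that it is the only exception in $\cG$.

The proof of b) has three steps. We first find an exact relation among the shifts of $x$ over a lattice of density $1/2$, with weights that may grow exponentially. We then show that varying its weights and positions reaches almost all directions in signal space. Finally, we cut the relation into large square patches, give them summable amplitudes, and remove the error by moving the points and adding a set of small density.

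Each step uses the rapid localization of $x$. We do not know whether b) extends to the whole Feichtinger algebra.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Preparatory material}

We use the norms
\[
\|f\|_{(M)}\triangleq\sup_{z\in\R^2}|\ip{f}{\rho(z)\varphi}|\,e^{M|z|},\qquad M\ge0.
\]
They satisfy $\|f\|_{(0)}\le\|f\|_{L^2}\le C\|f\|_{(1)}$ and $\|\rho(z)f\|_{(M)}\le e^{M|z|}\|f\|_{(M)}$ for $z\in\R^2$.

The Zak transform $Zf(t,\omega)\triangleq\sum_{k\in\Z}f(t+k)e^{-2\pi ik\omega}$ is unitary from $L^2(\R)$ onto $L^2(Q)$, where $Q\triangleq[-\frac12,\frac12]^2$ \cite[Chap.~8]{Groechenig}. It is quasi-periodic, that is, $Zf(t+1,\omega)=e^{2\pi i\omega}Zf(t,\omega)$ and $Zf(t,\omega+1)=Zf(t,\omega)$. Moreover,
\begin{equation}\label{eq:zak}
Z(\rho(\tau,\nu)f)(t,\omega)=e^{-\pi i\tau\nu}e^{2\pi i\nu t}Zf(t-\tau,\omega-\nu).
\end{equation}
For $\kappa=(k,l)\in\Z^2$ this reads $Z(\rho(\kappa)f)=e_\kappa Zf$, where the functions $e_\kappa(t,\omega)\triangleq(-1)^{kl}e^{2\pi i(lt-k\omega)}$ form an orthonormal basis of $L^2(Q)$.

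\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(i)] A function $f\in L^2(\R)$ lies in $\cG$ if and only if $\|f\|_{(M)}<\infty$ for all $M$. In that case $f$ is entire and decays faster than every exponential, uniformly in each horizontal strip.
\item[(ii)] For $f'\in\cG$ and $z\in\R^2$, we have $|\ip{f}{\rho(z)f'}|\le C(M,f')\|f\|_{(M)}e^{-M|z|}$.
\item[(iii)] The formula in \eqref{eq:model} defines $\rho(\zeta)\colon\cG\to\cG$ for all $\zeta\in\C^2$, and $\zeta\mapsto\rho(\zeta)f$ is holomorphic in each norm $\|\cdot\|_{(M)}$. Identities \eqref{eq:weyl} and \eqref{eq:zak} remain valid, and $\ip{\rho(\zeta)f}{f'}=\ip{f}{\rho(-\bar\zeta)f'}$.
\item[(iv)] $Z$ maps $\cG$ onto the space of entire quasi-periodic functions on $\C^2$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $|\ip{f}{\rho(\tau,\nu)\varphi}|\le\min\{(|f|*\varphi)(\tau),(|\hat f|*\varphi)(\nu)\}$, so the norms are finite on $\cG$. The rest of (i), as well as (ii), follows from the inversion formula
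\begin{equation}\label{eq:inv}
f=\int_{\R^2}\ip{f}{\rho(z)\varphi}\,\rho(z)\varphi\,dz
\end{equation}
and the Fourier invariance of the norms.

By (i), both $\rho(\tau,\nu)f$ and its Fourier transform $\rho(\nu,-\tau)\hat f$ decay faster than every exponential, locally uniformly in $(\tau,\nu)\in\C^2$. Cauchy's formula and analytic continuation now give (iii).

For (iv), note first that $Zf$ is entire for $f\in\cG$, by (i). Conversely, suppose that $Zf$ is entire. Shifting the contour in $f(t+k)=\int_0^1Zf(t,\omega)e^{2\pi ik\omega}d\omega$ shows that $f$ decays faster than every exponential. The same applies to $\hat f$, because $Z\hat f(t,\omega)=e^{2\pi it\omega}Zf(-\omega,t)$.
\end{proof}

The partial derivatives of $z\mapsto\rho(z)f$ at $0$ are denoted by $D_1f$ and $D_2f$. Thus $(D_1f)(t)=-\frac{d}{dt}f(t)$ and $(D_2f)(t)=2\pi itf(t)$.

Dilations and fractional Fourier transforms are unitary operators $U$ with $U\rho(z)U^{-1}=\rho(Az)$ for some $A\in SL_2(\R)$. They preserve $\cG$ and the set of Gaussians, and $A$ preserves Beurling densities. We may therefore apply them to $x$ when proving the theorem.

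We will also need a Gabor expansion whose dual windows lie in $\cG$.

\begin{lem}\label{lem:dual}
Let $g\in\cG\setminus\{0\}$. There are $z_1,z_2,z_3\in\R^2$, with $0,z_1,z_2,z_3$ distinct modulo $\Z^2$, and $\tilde g_1,\tilde g_2,\tilde g_3\in\cG$ such that, with $g_j\triangleq\rho(z_j)g$,
\begin{equation}\label{eq:expansion}
f=\sum_{j=1}^3\sum_{\kappa\in\Z^2}\ip{f}{\rho(\kappa)\tilde g_j}\,\rho(\kappa)g_j\qquad\text{for all }f\in L^2(\R).
\end{equation}
\end{lem}

\begin{proof}
For fixed $\theta\in\C^2$, the set of $z\in\R^2$ with $Zg(\theta-z)=0$ has measure zero. Choose $z_1\notin\Z^2$ and pick a point on each of the countably many irreducible components of $\{Zg_1=0\}$. For almost every $z_2$, the function $Zg_2$ vanishes at none of these points, so $Zg_1$ and $Zg_2$ have only countably many common zeros. For almost every $z_3$, the three functions $Zg_j$ then have no common zero in $\C^2$.

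The $Zg_j$ are holomorphic sections of a line bundle over the Stein manifold $\C^2/\Z^2\cong(\C\setminus\{0\})^2$. By Cartan's Theorem~B \cite[Chap.~VII]{Hormander}, sections without a common zero admit holomorphic sections $H_j$ of the dual bundle with $\sum_jH_jZg_j=1$. The function $\overline{H_j(\bar\theta)}$ is entire and quasi-periodic, so it equals $Z\tilde g_j$ for some $\tilde g_j\in\cG$. Now $\sum_\kappa\ip{f}{\rho(\kappa)\tilde g_j}e_\kappa=H_jZf$. Multiplying by $Zg_j$ and summing over $j$ gives \eqref{eq:expansion}.
\end{proof}

\subsection{Statement a) and the lower bound in Statement c)}

Let $\Lambda$ be uniformly discrete and $n\ge1$. By \cite{Seip,SW} for $n=1$, and by \cite{BS} in general, the system $\{\rho(\lambda)\varphi_k\colon\lambda\in\Lambda,\ 0\le k<n\}$ is a Riesz sequence if and only if $D^+(\Lambda)<1/n$.

Every Gaussian is obtained from a multiple of $\varphi$ by a dilation, a chirp multiplication, and a time-frequency shift, so the case $n=1$ applies to it. Since $D^+(\Lambda_1\cup\Lambda_2)\le D^+(\Lambda_1)+D^+(\Lambda_2)$, its threshold is at least $1/2$. Splitting $\Z^2$ into two sets of density $1/2$ shows that it is at most $1/2$. This is the argument of \cite{AB}.

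The signal in c) is a nonzero combination of $\varphi_0$ and $\varphi_1$. The case $n=2$ therefore gives $\alpha(x)\ge1/4$. The reverse inequality is part of b), to which we now turn.

\subsection{An unbounded relation over a lattice of density $1/2$}

Cerf et al.\ \cite{Cerf} show that a non-Gaussian function with exponentially decaying Hermite coefficients has a complex zero. They also note that $e^{-t^4}$ has none. In the larger class $\cG$, a zero appears after a rotation of the time-frequency plane.

\begin{lem}\label{lem:zero}
If $g\in\cG\setminus\{0\}$ is not a Gaussian, then some fractional Fourier transform of $g$ has a zero in $\C$.
\end{lem}

\begin{proof}
For $|q|\le1$, let $\Psi(\cdot,q)\triangleq\sum_kq^k\ip{g}{\varphi_k}\varphi_k$. The values $|q|=1$ give the fractional Fourier transforms of $g$. Write $w=\tau+i\nu$ for $z=(\tau,\nu)$. Then \eqref{eq:inv} and the generating function of the Hermite functions yield
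\[
\Psi(t,q)=2^{1/4}\int_{\R^2}\ip{g}{\rho(z)\varphi}\exp\!\Big(-\pi t^2+2\pi qwt-\frac{\pi}{2}q^2w^2-\frac\pi2|w|^2\Big)dz .
\]
The exponential factor is at most $e^{\pi|t|^2+2\pi|t||z|}$ in modulus. Hence $\Psi$ is continuous on $\C\times\{|q|\le1\}$, entire in $t$, and jointly holomorphic for $|q|<1$.

Suppose that $\Psi(t,q)\ne0$ whenever $|q|=1$. By the argument principle, $\Psi(t,\cdot)$ has a finite number of zeros in the unit disc, this number does not depend on $t$, and the power sums of the zeros are entire functions of $t$. The power sums are bounded, hence constant. So the zeros do not depend on $t$. As $\Psi(\cdot,1/2)$ does not vanish identically, it has no zero at all.

By Mehler's formula, $\Psi(t,1/2)=ce^{-at^2}\int e^{-au^2+btu}g(u)\,du$ with $a,b,c>0$. The integral is thus a zero-free entire function of $t$ of order at most $2$. By Hadamard's theorem it is the exponential of a polynomial of degree at most $2$. Taking $t$ imaginary and inverting the Fourier transform shows that $g$ is a Gaussian.
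\end{proof}

\begin{lem}\label{lem:common}
Suppose that $g\in\cG\setminus\{0\}$ has a zero in $\C$. Then there are $h>0$, $t\in\C$, and $w\in\C\setminus\{0\}$ for which both
\[
F_0(t,w)\triangleq\sum_{m\ \mathrm{even}}g(t+mh)w^m\qquad\text{and}\qquad F_1(t,w)\triangleq\sum_{m\ \mathrm{odd}}g(t+mh)w^m
\]
vanish.
\end{lem}

\begin{proof}
After a complex translation and a normalization, $g$ has a zero of order $p\geq 1$ at $0$, and $|g|\le1$ on $\{|\operatorname{Im}t|\le1\}$. Put $\epsilon\triangleq1/(36p)$. Choose $r\in(0,1/2)$ so small that $0$ is the only zero of $g$ in $B\triangleq\{|t|\le r\}$ and
\begin{equation}\label{eq:twoconst}
\max_{t\in B}|g(u+t)|\le\Big(\max_{u'\in[u-1,u+1]}|g(u')|\Big)^{1-\epsilon}\qquad\text{for all }u\in\R .
\end{equation}
The second requirement can be met by applying the two-constants theorem to the upper and lower unit half-discs centered at $u$.

\emph{Step 1: A winding number.} Let $b_m(h)\triangleq\max_{t\in B}|g(t+mh)|$ and
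\[
\Omega\triangleq\Big\{(h,R)\colon h\ge h_0,\ R>0,\ \sum_{m\ne0}b_m(h)R^m<\min_{\partial B}|g|\Big\}.
\]
If $h_0$ is large, then $\Omega$ contains $[h_0,\infty)\times\{1\}$. For fixed $h$ the sum is convex in $\log R$, so $\Omega$ is path-connected.

For $(h,|w|)\in\Omega$, Rouch\'e's theorem shows that $F_0(\cdot,w)$ has exactly $p$ zeros $t_1,\dots,t_p$ in $B$, none of them on $\partial B$. The product $J(h,w)\triangleq\prod_jF_1(t_j,w)$ is continuous. If the lemma were false, $J$ would never vanish, and its winding number along $|w|=R$ would be the same for all $(h,R)\in\Omega$. We show that this number takes both values $p$ and $-p$.

\emph{Step 2: Choice of $h$.} For $T\geq1$, let
\[
\vartheta(T)\triangleq\min_{u\ge T}\frac1u\log\frac1{|g(u)|}.
\]
This function is finite, nondecreasing, and tends to infinity. Suppose that $\vartheta(T+1)>(1+\epsilon)\vartheta(T)$ for all large $T$. Then $|g(u)|\le\exp(-e^{cu})$ for some $c>0$ and all large $u$. But $g$ is nonzero and bounded in every strip $0\le\operatorname{Im}t\le W$. So $\log|g|$ is integrable against harmonic measure on the boundary of the strip, whose density on $\R$ is comparable to $e^{-\pi|u|/W}$. For $W>\pi/c$ this is a contradiction.

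Hence $\vartheta(T+1)\le(1+\epsilon)\vartheta(T)$ for arbitrarily large $T$. For such a $T$, let $h\ge T+1$ attain the minimum defining $\vartheta(T+1)$, and write $|g(h)|=e^{-\psi}$. Then $\psi\to\infty$ as $T\to\infty$, and $|g(u)|\le e^{-(1-\epsilon)\psi u/h}$ for all $u\ge h-1$. Once $h\ge1/\epsilon$, \eqref{eq:twoconst} gives
\[
b_m(h)\le e^{-(1-3\epsilon)m\psi}\qquad\text{for }m\ge1 .
\]
For $m\le-1$ we only use $b_m(h)\le1$.

\emph{Step 3: Computing the winding number.} Take $R\triangleq e^{2\psi/3}$. As $T\to\infty$,
\[
b_1(h)R\to0\qquad\text{and}\qquad\sum_{m\ne0,1}b_m(h)R^m=O(e^{-\psi/2}),
\]
so $(h,R)\in\Omega$. For $|w|=R$, the equation $F_0(t_j,w)=0$ gives $g(t_j)=O(e^{-\psi/2})$, and hence $t_j=O(e^{-\psi/(2p)})$. By the Schwarz lemma and $3\epsilon<1/(2p)$,
\[
|g(h+t_j)-g(h)|\le2b_1(h)|t_j|/r=o(e^{-\psi}).
\]
Since $|g(h)w|=e^{-\psi/3}$, we obtain $F_1(t_j,w)=g(h)w\,(1+o(1))$, uniformly on $|w|=R$. The winding number is therefore $p$.

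Repeating Steps 2 and 3 on the negative half-line, with $R=e^{-2\psi/3}$, gives another point of $\Omega$ at which the winding number is $-p$. This contradicts Step 1.
\end{proof}

From now on, $\Gamma\triangleq2\Z\times\Z$.

\begin{prop}\label{prop:relation}
Let $x\in\cG\setminus\{0\}$ be non-Gaussian. There are a signal $g$, obtained from $x$ by a fractional Fourier transform and a dilation, and a point $\zeta\in\C^2$ such that the numbers $c_\gamma\triangleq e^{2\pi i[\gamma,\zeta]}$ satisfy
\begin{equation}\label{eq:relation}
\sum_{\gamma\in\Gamma}c_\gamma\ip{\rho(\gamma)g}{f}=0\qquad\text{for all }f\in\cG .
\end{equation}
\end{prop}

\begin{proof}
Apply Lemmas~\ref{lem:zero} and~\ref{lem:common}, and dilate so that $h=1$. Writing $w=e^{-2\pi i\omega}$, we get $Zg(t,\omega)=F_0+F_1=0$ and $Zg(t,\omega+\frac12)=F_0-F_1=0$. By \eqref{eq:zak}, with $\zeta\triangleq-(t,\omega)$, the function $G\triangleq Z(\rho(\zeta)g)$ vanishes at $(0,0)$ and $(0,\frac12)$.

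By \eqref{eq:weyl}, $c_\gamma\rho(\gamma)=\rho(-\zeta)\rho(\gamma)\rho(\zeta)$. The terms in \eqref{eq:relation} are therefore the Fourier coefficients $\int_Qe_\gamma\,G\,\overline{Z(\rho(\bar\zeta)f)}$ of a smooth $\Z^2$-periodic function. Their sum over $\Gamma$ is the mean of the values of this function at $(0,0)$ and $(0,\frac12)$, which is zero.
\end{proof}

\subsection{Nondegeneracy}

The next lemma will show that real displacements of the lattice points supply independent degrees of freedom. For a function $F$ of $\theta=(t,\omega)$, write $F^\sharp(t,\omega)\triangleq F(t,\omega+\frac12)$.

\begin{lem}\label{lem:nondeg}
Let $G\ne0$ be entire and quasi-periodic, and let $W_j\triangleq G\,\partial_jG^\sharp-G^\sharp\partial_jG$ for $j=1,2$. Then
\[
\Delta(\theta)\triangleq W_1(\theta)\overline{W_2(-\theta)}-W_2(\theta)\overline{W_1(-\theta)}
\]
is nonzero for almost every $\theta\in\R^2$.
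\end{lem}

\begin{proof}
Since $\Delta$ is real-analytic, it suffices to rule out $\Delta\equiv0$. The meromorphic function $u\triangleq G^\sharp/G$ satisfies
\begin{equation}\label{eq:pauli}
u(\theta+\sigma)=-u(\theta),\qquad u(\theta+\sigma')=1/u(\theta),
\end{equation}
where $\sigma\triangleq(1,0)$ and $\sigma'\triangleq(0,\frac12)$. Let $u^*(\theta)\triangleq\overline{u(-\bar\theta)}$. If $\Delta\equiv0$, analytic continuation gives $du\wedge du^*=0$ on $\C^2$.

The points of indeterminacy of $u$ and $u^*$ form a discrete set. Removing it from $\C^2/\Gamma$ leaves a connected complex manifold $X$, on which $\Theta\triangleq(u,u^*)\colon X\to\PP\times\PP$ is holomorphic, nonconstant, and of rank at most $1$. Choose $\eta\in\R^2$ such that the torus $(\R^2+i\eta)/\Gamma$ lies in $X$. On this torus, $u$ and $u^*$ are the smooth maps
\[
v(\theta)\triangleq u(\theta+i\eta)\qquad\text{and}\qquad v^*(\theta)=\overline{v(-\theta)}.
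\]
The map $\theta\mapsto-\theta$ preserves orientation and conjugation reverses it, so $\deg v^*=-\deg v$. We obtain a contradiction by showing that $\deg v\ne0$ and $\deg v\cdot\deg v^*\ge0$.

\emph{The degree of $v$ is nonzero.} Lift $v$ to a smooth unit vector field $V\colon\R^2\to\C^2$ with $v=V_2/V_1$. By \eqref{eq:pauli}, there are smooth real functions $a,b$ with
\[
V(\theta+\sigma)=e^{ia(\theta)}\begin{pmatrix}1&0\\0&-1\end{pmatrix}V(\theta),\qquad
V(\theta+\sigma')=e^{ib(\theta)}\begin{pmatrix}0&1\\1&0\end{pmatrix}V(\theta).
\]
The two matrices anticommute, so $a(\sigma')-a(0)-b(\sigma)+b(0)$ is an odd multiple of $\pi$. The form $\beta\triangleq\operatorname{Im}(\overline{V_1}dV_1+\overline{V_2}dV_2)$ changes by $da$ and $db$ under the two translations. By Stokes' theorem, the integral of $d\beta$ over $[0,1]\times[0,\frac12]$ equals that odd multiple of $\pi$. Now $d\beta$ is invariant under both translations, and it is the pullback under $v$ of the Fubini--Study form of total mass $2\pi$. The torus consists of four such rectangles. Hence $\deg v\equiv2\pmod4$.

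\emph{The degrees cannot have opposite signs.} The map $\Theta$ factors holomorphically through a connected Riemann surface. This is a case of Stein's theory of complex bases \cite{Stein}, and we recall the argument. Through any $q\in X$ there is a holomorphic disc on which $\Theta$ is nonconstant. The image of this disc defines an irreducible curve germ at $\Theta(q)$, with local equation $P=0$. Consider a point of the disc, close to $q$, at which the derivative of $\Theta$ along the disc is nonzero. By the constant rank theorem, $P\circ\Theta$ vanishes near that point, and hence it vanishes near $q$. So $\Theta$ maps a neighborhood of $q$ into a unique irreducible germ. As $X$ is smooth, $\Theta$ lifts locally to the normalization of this germ.

The irreducible curve germs in $\PP\times\PP$ form a disjoint union of Riemann surfaces, with these normalizations as charts. Assigning to each $q$ its germ gives a holomorphic map $\chi$ from $X$ to one component $\mathcal R$, and $\Theta=(\iota_1,\iota_2)\circ\chi$ with $\iota_1,\iota_2\colon\mathcal R\to\PP$ holomorphic.

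If $\mathcal R$ is not compact, then $H_2(\mathcal R)=0$, and both degrees vanish. If $\mathcal R$ is compact, let $d$ be the degree of $\chi$ on the torus. Then $\deg v=d\deg\iota_1$ and $\deg v^*=d\deg\iota_2$, where $\deg\iota_1,\deg\iota_2\ge0$. In both cases $\deg v\cdot\deg v^*\ge0$.
\end{proof}

\subsection{One patch of the relation}

Let $g$, $\zeta$, and $c_\gamma$ be as in Proposition~\ref{prop:relation}, and take $z_j$, $g_j$, and $\tilde g_j$ from Lemma~\ref{lem:dual}. Fix $\varepsilon\in(0,1/10)$. For a large even integer $N$, put $S\triangleq[0,N)^2$ and $\Gamma_N\triangleq\Gamma\cap S$, so that $\#\Gamma_N=N^2/2$.

Constants denoted by $C$ may depend on $g$ and $\varepsilon$, but not on $N$. The constant implicit in $O(\varepsilon N^2)$ is absolute once $N$ is large. A quantity is \emph{negligible} if it is $O(e^{-MN})$ for every $M$. A negligible quantity stays negligible when multiplied by $e^{CN}$. This is what lets us absorb the growth of the $c_\gamma$.

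\begin{lem}\label{lem:patch}
Let $\mathcal B\triangleq\{\kappa\in\Z^2\colon\dist(\kappa,\partial S)\le\varepsilon N\}$, a set with $O(\varepsilon N^2)$ elements. There are $d_{j,\kappa}\in\C$ such that
\[
\sum_{\gamma\in\Gamma_N}c_\gamma\rho(\gamma)g-\sum_{j=1}^3\sum_{\kappa\in\mathcal B}d_{j,\kappa}\,\rho(\kappa)g_j
\]
has negligible norm $\|\cdot\|_{(2)}$.
\end{lem}

\begin{proof}
Expand the first sum by \eqref{eq:expansion}. Its coefficients are
\[
d_{j,\kappa}\triangleq\sum_{\gamma\in\Gamma_N}c_\gamma\ip{\rho(\gamma)g}{\rho(\kappa)\tilde g_j}
=-\sum_{\gamma\in\Gamma\setminus S}c_\gamma\ip{\rho(\gamma)g}{\rho(\kappa)\tilde g_j},
\]
where the second equality is \eqref{eq:relation}. Use the first expression if $\kappa\notin S$ and the second if $\kappa\in S$. In either case, all terms have $|\gamma-\kappa|\ge\dist(\kappa,\partial S)$. Since $|c_\gamma|\le e^{C|\kappa|+C|\gamma-\kappa|}$, Lemma~\ref{lem:basic}(ii) gives
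\[
|d_{j,\kappa}|\le C_M\,e^{C|\kappa|}e^{-M\dist(\kappa,\partial S)}
\]
for every $M$, with $C$ independent of $M$. As $|\kappa|\le2N+\dist(\kappa,\partial S)$, the sum of $|d_{j,\kappa}|\,\|\rho(\kappa)g_j\|_{(2)}$ over $\kappa\notin\mathcal B$ is negligible.
\end{proof}

Let $\mathcal X$ be the real Euclidean space of all families $\xi=(a_\gamma,b_\gamma)_{\gamma\in\Gamma_N}$ with $a_\gamma\in\C$ and $b_\gamma=(b_\gamma^1,b_\gamma^2)\in\R^2$. It has dimension $2N^2$. To first order, relative changes $a_\gamma$ of the weights and displacements $b_\gamma$ of the points change the patch by
\[
T\xi\triangleq\sum_{\gamma\in\Gamma_N}c_\gamma\,\rho(\gamma)\big(a_\gamma g+b_\gamma^1D_1g+b_\gamma^2D_2g\big).
\]

\begin{lem}\label{lem:tangent}
There is a subspace $\mathcal X'\subseteq\mathcal X$ of dimension at least $(2-4\varepsilon)N^2$ on which $\|T\xi\|_{L^2}\ge e^{-CN}|\xi|$.
\end{lem}

\begin{proof}
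Let $G\triangleq Z(\rho(\zeta)g)$ and $Y\triangleq Z(\rho(\zeta)T\xi)$. Put $A\triangleq\sum_\gamma a_\gamma e_\gamma$ and $B_j\triangleq\sum_\gamma b^j_\gamma e_\gamma$. By \eqref{eq:weyl}, we have $c_\gamma\rho(\zeta)\rho(\gamma)=\rho(\gamma)\rho(\zeta)$, and $\rho(\zeta)D_jg-D_j\rho(\zeta)g$ is a constant multiple of $\rho(\zeta)g$. Differentiating \eqref{eq:zak} therefore gives
\begin{equation}\label{eq:Y}
Y=(A+\ell_1B_1+\ell_2B_2)\,G-B_1\partial_1G-B_2\partial_2G,
\end{equation}
where $\ell_1,\ell_2$ are fixed affine functions of $t$ alone.

Since $\gamma\in\Gamma$, we have $A^\sharp=A$ and $B_j^\sharp=B_j$. Hence
\[
G^\sharp Y-GY^\sharp=B_1W_1+B_2W_2 .
\]
Since the $b^j_\gamma$ are real, $\overline{B_j(-\theta)}=B_j(\theta)$ on $\R^2$. The last identity at $\theta$ and its complex conjugate at $-\theta$ thus form a linear system for $(B_1(\theta),B_2(\theta))$ with determinant $\Delta(\theta)$. Wherever $\Delta(\theta)G(\theta)\ne0$, we can solve this system and then recover $A(\theta)$ from \eqref{eq:Y}. By Lemma~\ref{lem:nondeg}, there is therefore a set $Q_0\subseteq Q$ of measure at most $\varepsilon$, independent of $N$, such that on $Q\setminus Q_0$,
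\[
(|A|^2+|B_1|^2+|B_2|^2)(\theta)\le C\sum_{\pm}\big(|Y(\pm\theta)|^2+|Y^\sharp(\pm\theta)|^2\big).
\]
Integrating and using the periodicity of $|Y|$, we get
\[
|\xi|^2-\int_{Q_0}\big(|A|^2+|B_1|^2+|B_2|^2\big)\le C\|\rho(\zeta)T\xi\|_{L^2}^2 .
\]

We now use a trace argument in the manner of Landau \cite{Landau}. The integral over $Q_0$ is a nonnegative quadratic form on $\mathcal X$ with trace at most $2\varepsilon N^2$. So at most $4\varepsilon N^2$ of its eigenvalues exceed $1/2$. Let $\mathcal X'$ be the span of the remaining eigenvectors. For $\xi\in\mathcal X'$,
\[
|\xi|^2\le C\|\rho(\zeta)T\xi\|_{L^2}^2=C\ip{\rho(-\bar\zeta)\rho(\zeta)T\xi}{T\xi}\le e^{CN}|\xi|\,\|T\xi\|_{L^2}.
\]
In the last step we moved the complex shifts past each $\rho(\gamma)$ by \eqref{eq:weyl}, at the cost of a factor of at most $e^{CN}$.
\end{proof}

The signals localized in $S$ have about $2N^2$ real dimensions, so $T$ misses only a small fraction of them. A few additional shifts fill the gap. Let
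\[
\mathcal E\triangleq\{\rho(\kappa)g_j,\ i\rho(\kappa)g_j\colon\kappa\in\Z^2\cap S,\ j=1,2,3\}.
\]

\begin{lem}\label{lem:complete}
There is a subset $\mathcal E'\subseteq\mathcal E$ with $O(\varepsilon N^2)$ elements and the following property. For every $e\in\mathcal E$ there is a pair $p_e=(\xi,y)\in\mathcal X\times\R^{\mathcal E'}$ with $|p_e|\le e^{CN}$ such that
\[
\Big\|e-T\xi-\sum_{e'\in\mathcal E'}y_{e'}e'\Big\|_{(2)}
\]
is negligible, uniformly in $e$.
\end{lem}

\begin{proof}
Let $L$ be the smallest even integer with $L\ge(1+\varepsilon)N$. Define $P\colon\cG\to\C^{L^2}$ by
\[
(Pf)_m\triangleq L^{-1/2}\sum_{k\in\Z}f(m/L+kL),\qquad0\le m<L^2 .
\]
Poisson summation gives $|Pf|^2=\sum_{\lambda\in L\Z^2}\ip{\rho(\lambda)f}{f}$.

Let $f$ be a linear combination, with coefficient vector $w$, of the shifts of $g,D_1g,D_2g,g_1,g_2,g_3$ along $\Z^2\cap S$. For $\lambda\in L\Z^2\setminus\{0\}$ and $\kappa,\kappa'\in S$, we have $|\lambda+\kappa-\kappa'|_\infty\ge\varepsilon|\lambda|_\infty/(1+\varepsilon)$. Lemma~\ref{lem:basic}(ii) therefore gives
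\begin{equation}\label{eq:isometry}
\big||Pf|^2-\|f\|_{L^2}^2\big|\le\delta_N|w|^2
\end{equation}
with $\delta_N$ negligible. Together with Lemma~\ref{lem:tangent}, this shows that $|PT\xi|\ge e^{-CN}|\xi|$ on $\mathcal X'$ for large $N$. In particular, the real codimension of $PT\mathcal X'$ is at most
\[
2L^2-(2-4\varepsilon)N^2=O(\varepsilon N^2).
\]

Let $\Pi$ be the real orthogonal projection onto the complement of $PT\mathcal X'$. Among the vectors $\Pi Pe$, $e\in\mathcal E$, choose a basis $\{\Pi Pe'\}_{e'\in\mathcal E'}$ of their real span that has maximal volume. Then $\#\mathcal E'=O(\varepsilon N^2)$. By Cramer's rule, each $\Pi Pe$ equals $\sum y_{e'}\Pi Pe'$ with real coefficients $|y_{e'}|\le1$.

It follows that $P(e-\sum y_{e'}e')=PT\xi$ for some $\xi\in\mathcal X'$. The left side has norm at most $CN^2$, so $|\xi|\le e^{CN}$. The function $f\triangleq e-T\xi-\sum y_{e'}e'$ satisfies $Pf=0$ and has coefficient vector of norm at most $e^{CN}$. By \eqref{eq:isometry}, $\|f\|_{L^2}$ is negligible. Finally,
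\[
\|f\|_{(2)}^2\le\|f\|_{(0)}\|f\|_{(4)}\le e^{CN}\|f\|_{L^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Statement b)}

For $p=(\xi,y)\in\mathcal X\times\R^{\mathcal E'}$, define the perturbed patch
\[
\Phi(p)\triangleq\sum_{\gamma\in\Gamma_N}c_\gamma(1+a_\gamma)\rho(\gamma)\rho(b_\gamma)g
-\sum_{j=1}^3\sum_{\kappa\in\mathcal B}d_{j,\kappa}\rho(\kappa)g_j+\sum_{e'\in\mathcal E'}y_{e'}e' .
\]
Its derivative at $0$ is $\Phi'(0)p=T\xi+\sum y_{e'}e'$. Measured in the norm $\|\cdot\|_{(2)}$, it has three properties:
\begin{itemize}
\item $\Phi(0)$ is negligible, by Lemma~\ref{lem:patch};
\item $e-\Phi'(0)p_e$ is negligible for all $e\in\mathcal E$, by Lemma~\ref{lem:complete};
\item $\|\Phi'(p)-\Phi'(0)\|\le e^{CN}|p|$ for $|p|\le1$, by Lemma~\ref{lem:basic}(iii).
\end{itemize}

\emph{Assembling the patches.} Let $\mathcal Y\triangleq\{f\in L^2(\R)\colon\|f\|_{(1)}<\infty\}$, a Banach space. For a family $(f_k)_{k\in\Z^2}$, put
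\[
\mathcal A(f_k)\triangleq\sum_{k\in\Z^2}e^{-N|k|}\rho(Nk)f_k .
\]
Since $\sum_ke^{-N|k|}e^{-2|z-Nk|}\le Ce^{-|z|}$, we have
\begin{equation}\label{eq:assemble}
\|\mathcal A(f_k)\|_{(1)}\le C\sup_k\|f_k\|_{(2)}.
\end{equation}

Conversely, let $f\in\mathcal Y$. By Lemma~\ref{lem:basic}(ii), the coefficient of index $\kappa$ in \eqref{eq:expansion} is at most $C\|f\|_{(1)}e^{-|\kappa|}$ in modulus. Group the terms according to the squares $Nk+S$, and split the coefficients into real and imaginary parts. This gives
\[
f=\mathcal A\Big(\sum_{e\in\mathcal E}w_{k,e}(f)\,e\Big),\qquad|w_{k,e}(f)|\le e^{CN}\|f\|_{(1)},
\]
where the $w_{k,e}$ are real-valued and real-linear in $f$. Set $R_kf\triangleq\sum_ew_{k,e}(f)p_e$. Then $|R_kf|\le e^{C_0N}\|f\|_{(1)}$ for some constant $C_0$. Define
\[
\mathcal N(f)\triangleq\mathcal A\big(\Phi(R_kf)\big).
\]

\emph{Removing the error.} We find a zero of $\mathcal N$ by a contraction argument. We have
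\[
f-\mathcal N(f)=\mathcal A\Big(-\Phi(0)+\sum_ew_{k,e}(f)\big(e-\Phi'(0)p_e\big)-\big[\Phi(R_kf)-\Phi(0)-\Phi'(0)R_kf\big]\Big).
\]
Consider this map on the closed ball of radius $r\le e^{-C_0N}$ in $\mathcal Y$. By \eqref{eq:assemble} and the three properties of $\Phi$, its value at $0$ is negligible, and its Lipschitz constant is at most $\delta_N+e^{C_1N}r$. Here $\delta_N$ is negligible and $C_1$ is a constant.

Take $r\triangleq e^{-(C_0+C_1+1)N}$. For large $N$, the Lipschitz constant is at most $1/2$ and the value at $0$ has norm at most $r/2$. The map then has a fixed point $f$ in the ball. Thus
\begin{equation}\label{eq:final}
\mathcal N(f)=0\qquad\text{and}\qquad\sup_k|R_kf|\le e^{-N}.
\end{equation}

\emph{The two systems.} Write $a_{k,\gamma}$ and $b_{k,\gamma}$ for the components of $R_kf$. By \eqref{eq:weyl}, the first identity in \eqref{eq:final} has the form
\begin{equation}\label{eq:dependence}
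\sum_{\lambda\in\Lambda}\mu_\lambda\rho(\lambda)g=0,\qquad|\mu_\lambda|\le C_Ne^{-|\lambda|}.
\end{equation}
The set $\Lambda$ consists of points of two kinds.
\begin{itemize}
\item The points $Nk+\gamma+b_{k,\gamma}$, with $k\in\Z^2$ and $\gamma\in\Gamma_N$. Each lies within $e^{-N}$ of the corresponding point of $\Gamma$.
\item The points $Nk+\kappa+z_j$ that come from $\mathcal B$ and $\mathcal E'$. They form an $N\Z^2$-periodic set with $O(\varepsilon N^2)$ points per period.
\end{itemize}

Let $s_0>0$ be the minimal distance between distinct points of $\Z^2+\{0,z_1,z_2,z_3\}$. It depends only on $g$. For large $N$, no point of the first kind coincides with another listed point, and $\Lambda$ is $s_0/2$-separated. The weights of the first kind have modulus $e^{-N|k|}|c_\gamma||1+a_{k,\gamma}|\ne0$, so the relation \eqref{eq:dependence} is nontrivial.

Apart from the displacements $b_{k,\gamma}$, the set $\Lambda$ is $N\Z^2$-periodic with $N^2/2+O(\varepsilon N^2)$ points per period. Divide the points of one period into two groups whose sizes differ by at most one. This splits $\Lambda$ into disjoint sets $\Lambda_1,\Lambda_2$ with
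\[
D^+(\Lambda_1),\,D^+(\Lambda_2)\le\tfrac14+O(\varepsilon).
\]
Put $\cH\triangleq\sum_{\Lambda_1}\mu_\lambda\rho(\lambda)$ and $\cK\triangleq-\sum_{\Lambda_2}\mu_\lambda\rho(\lambda)$. Then $\cH\ne\cK$ and $\cH g=\cK g$.

Given $\alpha>1/4$, we choose $\varepsilon$ small enough and then $N$ large enough. Undoing the dilation and the fractional Fourier transform returns us from $g$ to $x$. It preserves the densities and changes the separation by a factor that depends only on $x$. This proves b), and with it the upper bound in c). \hfill$\square$

\section{Identification on fine grids}

The ambiguity in Theorem~\ref{thm:main} uses off-grid points, and we do not claim that it persists exactly on a given lattice. It does, however, limit what can be gained by discretizing the delay-Doppler plane, as in the model of \cite{AB}.

\begin{cor}
Let $x\in\cG\setminus\{0\}$ be non-Gaussian, and let $1/4<\alpha<1/2$. There are $s,C>0$ with the following property. For every sufficiently small $\delta>0$, there are distinct systems $\cH_\delta,\cK_\delta$ with summable weights, supported on disjoint subsets of $\delta\Z^2$ with $s$-separated union and upper densities below $\alpha$, such that
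\[
\|\cH_\delta x-\cK_\delta x\|_{L^2}\le C\delta\,\|\cH_\delta-\cK_\delta\|_{\sH}.
\]
\end{cor}

\begin{proof}
Take $\cH$ and $\cK$ from Theorem~\ref{thm:main}~b). For each point $\lambda$ of their supports, let $\lambda'$ be a nearest point of $\delta\Z^2$. Replace $\rho(\lambda)$ by $\rho(\lambda)\rho(\lambda'-\lambda)$, which is a unimodular multiple of $\rho(\lambda')$. For small $\delta$, this preserves the densities and the $\ell^2$ norm of the weights, and it at most halves the separation. Since $\|\rho(\lambda'-\lambda)x-x\|_{L^2}=O(\delta)$ and the weights are summable, each response changes by $O(\delta)$.
\end{proof}

The supports in this proof are uniformly bounded perturbations of two fixed sets of density below $1/2$, and they remain separated from each other. By \cite[Thm.~1]{VAB}, the Gaussian $\varphi$ therefore distinguishes these same systems with a lower constant in \eqref{eq:ident} that is independent of $\delta$. With any non-Gaussian signal in $\cG$, the worst-case noise amplification above density $1/4$ grows at least like $1/\delta$ as the grid is refined, even though the paths stay a fixed distance apart.

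\end{document}
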